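\documentclass[onecolumn]{article}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Smoothed Robust Elastic Net Regression:\\ A Constant Fraction of Outliers at Nearly Linear Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the statistical--computational gap in robust sparse regression requires outliers that are finely tuned to the true coefficients. When a constant fraction of the samples is corrupted, covariates included, about $k\log p$ samples suffice to estimate a $k$-sparse vector, but efficient estimators are believed to need about $k^2$. We let the adversary see the design and the noise and choose the support, the coefficients and the outliers. The coefficients on the support then receive a random perturbation of relative size $\eta$. For sub-Gaussian designs with an unknown, well-conditioned covariance, an elastic net followed by a refinement step tolerates a constant outlier fraction $\epsilon$ in polynomial time with $\widetilde O(\min\{k/\eta^2,k^2\})$ samples. Its error is $O(\sigma\sqrt{k\log p/n}+\sigma\sqrt\epsilon)$ at noise level $\sigma$, and it converges to the exact coefficients when there is no noise. With known covariance it reaches the usual minimax rate up to logarithmic factors. A lower bound for low-degree methods matches the sample size for all small $\eta$, again up to logarithmic factors.
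\end{abstract}

\section{Introduction}
Sparse regression is useful because $k$ relevant variables among $p$ can be found from about $k\log p$ observations. One would like to keep this sample size when a fraction $\epsilon$ of the observations are outliers in both the covariates and the response. With unlimited computation this is possible for constant $\epsilon$ \cite{gao}.

Liu, Lin and Yang \cite{ren} proposed the robust elastic net (REN) as an efficient method for this task. It places the trimmed inner products of \cite{ccm} inside the elastic net \cite{zh}. Their analysis requires $\epsilon\lesssim 1/(k\log p)$, while their simulations with $k=10$ recover the support at outlier ratios up to one half. Later theory indicates that such behavior cannot persist for large $k$ in the worst case:
\begin{itemize}
\item Few samples: with $n=\widetilde O(k)$, trimmed gradients tolerate a fraction of about $1/\sqrt k$ \cite{llc}.
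\item Many outliers: efficient estimators for constant $\epsilon$ use $n\gtrsim k^2$ samples \cite{bdls,lslc,sf,ln}.
\item Hardness: statistical query bounds \cite{dks,ln} and reductions from a variant of planted clique \cite{bb} indicate that $k^2$ is necessary.
\end{itemize}

The hard instances use outliers that cancel the correlation between the response and each relevant variable. This takes very precise knowledge of the coefficients. We ask what happens when the adversary knows them only to within, say, one percent. Cancellation in the raw inner products is then unlikely, but two difficulties remain. The outliers can raise all $p$ inner products above the signal level, so thresholding them is useless. Also, a method that adapts to the outliers in order to suppress false signals may complete the cancellation of the true ones.

We prove that the elastic net avoids both difficulties. Fix everything except one true coefficient, and consider the values of this coefficient for which a sparse elastic net solution misses the variable. Outliers can move this \emph{dead zone}, but after a light trimming of the columns they cannot widen it by more than a constant factor. A slightly perturbed coefficient is therefore unlikely to lie in it. A joint version of this fact shows that the missed variables behave like a sparse random subset of the support. Consequently, removing the leverage of the outliers on the selected variables also removes it on the missed ones, and a refinement step can estimate those too.

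\subsection{Related Work}
The closest guarantees are those of Sasai and Fujisawa \cite{sf} and Liu and Novikov \cite{ln}. For unknown well-conditioned covariance and constant $\epsilon$, they obtain error $O(\sigma\sqrt\epsilon)$ from $\widetilde O(k^2)$ samples against a fully informed adversary. Recent fast algorithms for robust sparse mean estimation also use a sample size quadratic in $k$ \cite{ip}. Nearly linear sample size is known when only the responses are corrupted, either adaptively \cite{dt} or obliviously \cite{dorsi}. For sparse means it is also known when each nonzero coordinate exceeds the bias that outliers can cause in a single coordinate \cite{ma}. In our setting the covariates are corrupted, and the coefficients may be of order $1/\sqrt k$, far below this bias.

Our model is an instance of smoothed analysis \cite{st}. The principle that generic parameters prevent cancellation is used for uncorrupted data in \cite{kst,bkm}. To our knowledge, it has not been shown to remove the quadratic barrier in robust estimation.

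Several components of the algorithm come from earlier work. Screening followed by refitting appears in \cite{fl}, and a refit is also used in the experiments of \cite{ren}. Random penalty weights come from stability selection \cite{mb}. Our trimming step is the filter of \cite{dkklms}, in a weighted form as in \cite{dhl}, applied with the semidefinite relaxation of \cite{dejl,bdls}. Filtering the covariates before using clipped residuals is due to \cite{pjl}. Hard thresholding with an enlarged support is analyzed in \cite{jtk}, with robust gradients in \cite{lslc,llc}. Reweighting only as the iterates require it resembles \cite{kllst}. The analysis uses theorems of Tropp \cite{tropp} and of Park and Pham \cite{pp}, and the lower bound uses the framework of low coordinate degree \cite{hopkins,kunisky}.

\subsection{Contributions}
\begin{itemize}
\item We bound the dead zones of the elastic net under a constant fraction of outliers. The bound holds jointly for any set of variables and needs no irrepresentability or minimum signal condition (Theorem~\ref{thm:screen}).
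\item We give a polynomial-time estimator that tolerates a constant fraction of outliers with $\widetilde O(k/\eta^2)$ samples. It keeps the worst-case guarantee at $\widetilde O(k^2)$ samples (Theorem~\ref{thm:main}).
\item If the adversary may also read the responses in the rows it corrupts, the estimator tolerates a fraction $1/\mathrm{polylog}\,p$ with nearly linearly many samples, at a constant signal-to-noise ratio (Corollary~\ref{col:read}).
\item We show that low-degree methods need $\min\{k/\eta^2,k^2\}$ samples, up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Smoothed Robust Elastic Net Regression}
\subsection{Problem Setup}
There are $n\le p$ observations, of which at most $n_o=\epsilon n$ are outliers, where $n_o\ge1$ is an integer. We write $\ell=\log p$ and use $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $T$, the matrix $A_T$ consists of the columns of $A$ in $T$, and the vector $v_T$ is $v$ with its other entries set to zero. The map $\psi_s$ clips each entry to $[-s,s]$.

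\begin{mydef}[Sub-Gaussian Design]\label{def:design}
The rows $x_1,\dots,x_n\in\R^p$ of $X$ are i.i.d., and $\E\exp\ip{v}{x_i}\le\exp(\|v\|^2/2)$ for all $v$. Their covariance satisfies $\Sigma\succeq\kappa I$ for some $\kappa>0$. The noise $\xi\in\R^n$ is any random vector independent of $X$.
\end{mydef}
The rows are then centered and $\Sigma\preceq I$. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\kappa$.

\begin{mydef}[Smoothed Fractional Corruption]\label{def:model}
After seeing $X$ and $\xi$, the adversary chooses a set $S\subseteq[p]$ with $|S|\le k$, a vector $\bar\beta$ supported on $S$, and a set $O\subseteq[n]$ with $|O|\le n_o$. For each $i\in O$ it chooses an arbitrary $\tilde x_i\in\R^p$ and an arbitrary $1$-Lipschitz function $f_i:\R\to\R$. Then
\[
\beta^*_j=\bar\beta_j+\rho g_j\quad(j\in S),\qquad \beta^*_j=0\quad(j\notin S),\qquad y=X\beta^*+\xi .
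\]
The $g_j$ are independent of each other and of all earlier choices, and each has a density at most three times the standard normal density. We observe $(\tilde x_i,\tilde y_i)=(x_i,y_i)$ for $i\notin O$ and $(\tilde x_i,\tilde y_i)=(\tilde x_i,f_i(y_i))$ for $i\in O$.
\end{mydef}
For example, $g_j$ may be standard normal or uniform on $[-1,1]$. Constant functions $f_i$ give arbitrary outliers of any magnitude. Other choices give leverage points with intact responses, sign flips, shifts and censoring. When $\rho=0$ this is the usual strong contamination model.

We rescale the response so that the signal and the noise level are at most one. For a known $\sigma\in[0,1]$, all guarantees concern the event
\[
\mathcal N=\{\|\beta^*\|\le1,\ \|\xi\|\le\sigma\sqrt n\}.
\]
The relative size of the perturbation is $\eta=\rho\sqrt k$. The estimator receives a matrix $\Sigma_0\succeq0$ and a number $\nu\in[0,1]$ with $\|\Sigma-\Sigma_0\|\le\nu$. \emph{Unknown covariance} means $\Sigma_0=I$ and $\nu=1$, which is always valid. \emph{Known covariance} means $\nu=0$.

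\subsection{The Randomized REN Model}
The method has an integer parameter $K$ that limits the number of selected variables. Let $C_0$ be the absolute constant of Lemma~\ref{lem:design}, and fix $a\in(0,1)$ with $C_0a\log(e/a)\le\kappa/80$. Put
\[
\phi(s)=C_0\Big(s\log\frac es+\sqrt{\frac{K\ell}{n}}\Big),\quad \zeta=\phi(2\epsilon),\quad L=\sqrt{\frac{20}{a}},\quad \lambda=6L\sqrt{\frac{\ell}{K}},\quad m=\lfloor\sqrt K\rfloor,
\]
\[
\mathcal Z=\Big\{Z\succeq0:\ \tr Z\le1,\ \sum_{i,j}|Z_{ij}|\le m\Big\}.
\]
We maintain row weights $w\in[0,1]^n$ and the weighted inner products $\Sigma_w=\frac1n\sum_iw_i\tilde x_i\tilde x_i^T$.

A matrix $Z\succeq0$ gives row $i$ the score $\tau_i=\tilde x_i^TZ\tilde x_i$. Go through the rows in decreasing order of score and collect their weights until the total reaches $n_o$, taking only part of the last row if needed. Let $\pi_i\le w_i$ be the weight collected from row $i$, and put $\tp_w(Z)=\frac1n\sum_i\pi_i\tau_i$. We use two operations.
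\begin{itemize}
\item \textsc{Trim}$(Z)$ replaces $w_i$ by $w_i-\pi_i\tau_i/\tau_{\max}$, where $\tau_{\max}$ is the largest score of a row with positive weight.
\item \textsc{Check}$(\mathcal C)$ finds $Z\in\mathcal C$ that maximizes $\ip{Z}{\Sigma_w-\Sigma_0}$ to within $\zeta$. If the value found exceeds $\nu+3\zeta$, the check fails and calls \textsc{Trim}$(Z)$. Otherwise it passes.
\end{itemize}

The first stage computes weights $w^0$ from the covariates alone. As in \cite{ren}, we shrink the trimmed inner products toward the identity. For any $\alpha\in[1/2,1)$, let
\[
\hat\Gamma=\alpha\Sigma_{w^0}+(1-\alpha)I,\qquad \hat\gamma=\frac1n\sum_iw_i^0\psi_L(\tilde y_i)\tilde x_i .
\]
Draw independent standard exponential variables $U_j$ and solve
\begin{equation}\label{eq:ren}
\min_{\beta\in\R^p}\ \frac12\beta^T\hat\Gamma\beta-\ip{\hat\gamma}{\beta}+\sum_j\lambda_j|\beta_j|,\qquad \lambda_j=\lambda\max\{1,\,2-U_j/\ell\}.
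\end{equation}
This program is strictly convex. The random penalties stop the adversary from placing many variables just above the threshold. The solution may be badly biased, and we use only its support $F$.

\subsection{Refinement by Hard Thresholding}
The last stage takes gradient steps with clipped residuals. Before it accepts a step, it checks the leverage on $F$ and on the new support. Put $k'=\lceil(1+16/\kappa^2)k\rceil$ and $\sigma_t=\max\{\sigma,(1-\kappa/4)^t\}$.

\begin{algorithm}[h]
\caption{Randomized REN with Refinement}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the data and $k,n_o,\sigma,\kappa,\Sigma_0,\nu,K,\alpha$
\STATE Start from $w=(1,\dots,1)$. If $\tp_w(e_je_j^T)>2\zeta$ for some $j$, call \textsc{Trim}$(e_je_j^T)$. Otherwise call \textsc{Check}$(\mathcal Z)$. Repeat until a check passes, and set $w^0=w$.
\STATE Solve \eqref{eq:ren} and let $F$ be the support of the solution. Redraw the penalties until $|F|\le K$.
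\STATE Set $\beta^0=0$.
\FOR{$t=0,1,2,\dots$}
\REPEAT
\STATE $z=\beta^t+\frac1n\sum_iw_i\,\psi_{L\sigma_t}(\tilde y_i-\ip{\tilde x_i}{\beta^t})\,\tilde x_i$
\STATE Let $J$ index the $k'$ entries of $z$ that are largest in absolute value.
\UNTIL{\textsc{Check}$(\{vv^T:\|v\|=1,\ \mathrm{supp}(v)\subseteq F\cup J\})$ passes}
\STATE $\beta^{t+1}=z_J$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each call of \textsc{Trim} sets a positive weight to zero, so there are at most $n$ calls. The checks in line 1 are semidefinite programs, and the later checks are eigenvalue computations. By Lemma~\ref{lem:sparse}, line 2 solves at most two convex quadratic programs in expectation. Thus $\beta^t$ is computed in expected time polynomial in $p$ and $t$.

\section{Performance Guarantees}
\subsection{Preliminaries}
The upper bounds assume
\begin{equation}\label{eq:cond}
\epsilon\le c,\qquad C(k+\ell^2)\le K\le cn/\ell .
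\end{equation}
In particular, $p$ is large, $2\epsilon\le a$, $\zeta\le\phi(a)\le\kappa/40$, $k'\le K$ and $m\ge4\ell$. We write
\[
\Lambda=2\nu+6\zeta\le3,\qquad H=S\setminus F .
\]
Thus $H$ is the set of relevant variables that the elastic net misses. All proofs follow the concluding remarks.

\subsection{Screening Bound}
\begin{thm}\label{thm:screen}
Assume \eqref{eq:cond} and $\rho>0$. There is an event $\mathcal D$, determined by $X$ and of probability at least $1-p^{-3}$, on which the following holds. Conditionally on $X$, $\xi$ and the choices of the adversary, every nonempty $T\subseteq S$ satisfies
\[
\PP(\{T\subseteq H\}\cap\mathcal N)\le h^{|T|},\qquad h=C\Big(\frac{\ell}{\rho^2K}\Big)^{2/5}.
\]
When $|T|=1$, the exponent $2/5$ can be replaced by $1/2$.
\end{thm}
\begin{rem}
With $K=\lfloor cn/\ell\rfloor$, each relevant variable is missed with probability $O(\eta^{-1}\sqrt{k/n}\,\log p)$. This is consistent with the failure of convex programs proved in \cite{ccm}, since $F$ may contain many irrelevant variables.
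\end{rem}

\subsection{Statistical and Optimization Error Bound}
\begin{thm}\label{thm:main}
Assume \eqref{eq:cond} and $K\ge C\ell^6/\rho^2$. On $\mathcal N$, outside an event of probability at most $p^{-2}$, the iterates of Algorithm~\ref{alg} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\beta^t-\beta^*\|\le\Big(1-\frac\kappa4\Big)^t+C\sigma\Big(\sqrt{\frac{k\log p}{n}}+\sqrt{\epsilon\Lambda}\Big).
\end{equation}
If the condition $K\ge C\ell^6/\rho^2$ is replaced by $K\ge k^2$, the conclusion holds without any perturbation, for every $k$-sparse $\beta^*$ and every replacement of $n_o$ rows.
\end{thm}
\begin{rem}
For unknown covariance one can take $K=\lfloor cn/\ell\rfloor$, so $\rho$ need not be known. The sample size is then $\widetilde O(\min\{k/\eta^2,k^2\})$ for $\eta\le1$. The $k^2$ branch recovers known guarantees \cite{sf,ln}. The other branch is the new result.
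\end{rem}

\begin{col}\label{col:rates}
Let $0<\eta\le1$, $\epsilon\le c$ and $n\ge Ck\eta^{-2}\log^7p$. For a suitable $K\asymp k\eta^{-2}\log^6p$, the second term of \eqref{eq:main} is at most
\begin{align*}
&C\sigma\Big(\sqrt{\frac{k\log p}{n}}+\sqrt\epsilon\Big)&&\text{for unknown covariance},\\
&C\sigma\Big(\sqrt{\frac{k\log^7p}{\eta^2n}}+\epsilon\sqrt{\log(1/\epsilon)}\Big)&&\text{for known covariance}.
\end{align*}
If $\sigma=0$, the iterates converge geometrically to $\beta^*$.
\end{col}
\begin{rem}
For fixed $\eta$, the second bound is within logarithmic factors of the minimax rate $\sigma(\sqrt{k\log(ep/k)/n}+\epsilon)$ for Huber contamination, which \cite{gao} attains by an intractable estimator.
\end{rem}

The adversary can also be allowed to act after the perturbation, if it sees only the responses that it controls.
\begin{col}\label{col:read}
Let the $g_j$ be standard normal and let $\xi\sim N(0,\frac12\sigma^2I)$ with $\sigma>0$. Suppose the adversary sees $X$ and chooses $S$ and $\bar\beta$. After $\beta^*$ is drawn, it adaptively reads at most $n_o$ responses. It then replaces those rows by arbitrary values that depend on all it has seen. If
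\[
\epsilon\le\frac{c\sigma^2}{\log^8p},\qquad n\ge Ck\Big(\frac{\log^7p}{\eta^2}+\frac{\log^8p}{\sigma^2}\Big),
\]
and $K$ is the largest integer allowed by \eqref{eq:cond}, then \eqref{eq:main} holds on $\{\|\beta^*\|\le1\}$, outside an event of probability at most $2p^{-2}$.
\end{col}

\subsection{Computational Lower Bound}
A statistic has \emph{column degree} at most $D$ if it is a sum of terms that each depend only on $\tilde y$ and on at most $D$ columns of the observed design. The terms are required to be square-integrable under the null law $\PP_0$ below. This class contains all polynomials of degree $D$. For $D\ge2$ it also contains all sums of bounded functions of single trimmed inner products.

\begin{thm}\label{thm:lower}
Fix $\epsilon\in(0,1/2)$. Let $n\to\infty$, $p\ge k^2$, $0\le\eta\le1/16$ and $D\ge1$, with
\[
n=o\Big(\min\Big\{\frac{k}{\eta^2D},\frac{k^2}{D^2}\Big\}\Big).
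\]
There are two laws $\PP_0,\PP_1$ for the data with the following properties. With probability $1-o(1)$, each follows Definition~\ref{def:model} with a standard Gaussian design and satisfies $\mathcal N$ with $\sigma=1$. Under $\PP_0$ we have $\beta^*=0$, and under $\PP_1$ we have $\|\beta^*\|\ge1/16$. Uniformly over statistics $f$ of column degree at most $D$,
\[
|\E_1f-\E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.
\]
\end{thm}
\begin{rem}
An estimator with error below $1/32$ would distinguish the two laws. With $D=\mathrm{polylog}\,p$, Theorem~\ref{thm:lower} therefore matches the sample size of Theorem~\ref{thm:main} up to logarithmic factors. It is the customary evidence for hardness, and it does not rule out all polynomial-time algorithms.
\end{rem}

\section{Concluding Remarks}
The elastic net is a reliable screening method under a constant fraction of outliers, unless the outliers are tuned to the coefficients. Any fixed relative perturbation reduces the sample size of efficient robust regression from quadratic to nearly linear in $k$. The quadratic barrier survives only if the adversary knows $\beta^*$ to accuracy about $k^{-1/2}$ in Euclidean norm. Our results need a well-conditioned covariance. We have not optimized the powers of $\log p$ or the admissible outlier fraction, and we do not claim that the dependence on $\epsilon$ is optimal in the smoothed model.

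\section{Proof of Theorem 1}
\subsection{Technical Lemmas}
The first two lemmas are standard in robust estimation. The third bounds the number of selected variables. Let
\[
\mathcal Z'=\mathcal Z\cup\{vv^T:\|v\|\le1,\ \|v\|_0\le3K\}.
\]

\begin{lemma}\label{lem:design}
For a large enough absolute constant $C_0$, the following event $\mathcal D$ has probability at least $1-p^{-3}$. For all $Z\in\mathcal Z'$, both $s\in\{2\epsilon,a\}$, and all $d\in[0,1]^n$ with $\sum_id_i\le sn$,
\begin{equation}\label{eq:design}
|\ip{Z}{X^TX/n-\Sigma}|\le\zeta,\qquad \frac1n\sum_id_i\,x_i^TZx_i\le\phi(s).
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof are absolute. Let $G=\frac1n\sum_i\varsigma_ix_ix_i^T$ with independent random signs $\varsigma_i$. For a unit vector $v$, the quantity $v^TGv$ is an average of independent centered sub-exponential variables. Bernstein's inequality and a $1/4$-net on each support give, for $r\ell\le n$,
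\[
\Big\|\sup_{\|v\|\le1,\ \|v\|_0\le r}|v^TGv|\Big\|_{L^{4\ell}}\le C\sqrt{r\ell/n}.
\]
The case $r=2$ bounds $\max_{i,j}|G_{ij}|$, and $|\ip ZG|\le m\max_{i,j}|G_{ij}|$ on $\mathcal Z$. Together with the case $r=3K$, this bounds the $L^{4\ell}$ norm of $\sup_{\mathcal Z'}|\ip ZG|$ by $C\sqrt{K\ell/n}$.

For $b\ge0$, the map $x\mapsto(x-b)_+$ is $1$-Lipschitz and vanishes at zero. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{lt}, followed by Markov's inequality, give with probability at least $1-p^{-4}$
\[
\sup_{Z\in\mathcal Z'}\Big|\frac1n\sum_i(x_i^TZx_i-b)_+-\E(x_1^TZx_1-b)_+\Big|\le C\sqrt{K\ell/n}.
\]
The choice $b=0$ proves the first claim. For the second, take $b=4\log(1/s)$. We have $\E\exp(\ip v{x_1}^2/4)\le\sqrt2$ for unit $v$, so Jensen's inequality gives $\E\exp(x_1^TZx_1/4)\le\sqrt2$. Hence $\E(x_1^TZx_1-b)_+\le4\sqrt2\,s$. Now sum the inequality $d_ix_i^TZx_i\le d_ib+(x_i^TZx_i-b)_+$ over $i$. A union bound over the three values of $b$ finishes the proof.
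\end{proof}

Define $\out_w(Z)=\frac1n\sum_{i\in O}w_i\tilde x_i^TZ\tilde x_i$. The outliers have total weight at most $n_o$, so $\out_w(Z)\le\tp_w(Z)$. Define the \emph{deficits} by $d_i(w)=1$ for $i\in O$ and $d_i(w)=1-w_i$ otherwise.

\begin{lemma}\label{lem:trim}
On $\mathcal D$, we have $\sum_id_i(w)\le2\epsilon n$ throughout the algorithm. Whenever \textsc{Check}$(\mathcal C)$ passes, $\out_w(Z)\le\Lambda$ for all $Z\in\mathcal C$.
\end{lemma}
\begin{proof}
Every matrix used by the algorithm lies in $\mathcal Z'$, and
\begin{equation}\label{eq:split}
\ip Z{\Sigma_w}=\ip Z{X^TX/n}-\frac1n\sum_id_i(w)\,x_i^TZx_i+\out_w(Z).
\end{equation}
Also $|\ip Z{X^TX/n-\Sigma_0}|\le\nu+\zeta$. A failed check therefore has $\out_w(Z)>2\zeta$, so every call of \textsc{Trim} has $\tp_w(Z)>2\zeta$. By \eqref{eq:design}, the rows outside $O$ contribute at most $\zeta$ to $\tp_w(Z)$. Each call thus removes at least as much weight from $O$ as from its complement. The complement loses at most $n_o$ in total, which proves the first claim.

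A passed check gives $\ip Z{\Sigma_w-\Sigma_0}\le\nu+4\zeta$ on $\mathcal C$. The deficit term in \eqref{eq:split} is at most $\zeta$, and the second claim follows.
\end{proof}

Let $A$ have rows $\sqrt{w_i^0/n}\,\tilde x_i^T$, and let $B$ be $A$ with the rows outside $O$ set to zero. Neither matrix depends on $g$ or on the penalties. On $\mathcal D$, line 1 of the algorithm and the two lemmas give
\begin{equation}\label{eq:AB}
\|B_j\|^2\le2\zeta\le\frac{\kappa}{20},\qquad \|B_T\|^2\le\Lambda\ \ (|T|\le m),\qquad \|Av\|^2\ge\frac{19\kappa}{20}\|v\|^2\ \ (\|v\|_0\le3K).
\end{equation}
The second bound holds because $vv^T\in\mathcal Z$ for every $m$-sparse unit vector $v$. The third follows from \eqref{eq:split} and \eqref{eq:design}, since $\kappa-2\zeta\ge19\kappa/20$.

Put $u_i=\sqrt{w_i^0/n}\,\psi_L(\tilde y_i)$ and $\mu=(1-\alpha)/\alpha\in(0,1]$. The substitution $b=\alpha\beta$ shows that $F$ is the support of the unique solution of
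\begin{equation}\label{eq:en}
\min_b\ \frac12\|u-Ab\|^2+\mathrm{pen}(b),\qquad \mathrm{pen}(b)=\frac\mu2\|b\|^2+\sum_j\lambda_j|b_j|.
\end{equation}

\begin{lemma}\label{lem:sparse}
For any data, one draw of the penalties gives $|F|\le K$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $b$ solve \eqref{eq:en}. Comparison with zero gives $\lambda\|b\|_1\le\|u\|^2/2\le L^2/2$. The check passed in line 1 gives $\|A_j\|^2\le1+2\nu+4\zeta\le4$.

Fix $j$ and all other penalties. Let $\chi(x)$ be the minimum of the objective over vectors whose $j$th entry is $x$, with the term $\lambda_j|x|$ omitted. Then $\chi$ is convex. The function $\chi(x)-\frac52x^2$ is concave, because it is an infimum of concave functions. So $\chi$ has a $5$-Lipschitz derivative. The number $\theta_j=|\chi'(0)|$ does not depend on $\lambda_j$, and $b_j$ is the unique minimizer of $\chi(x)+\lambda_j|x|$. Hence
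\[
b_j\ne0\ \Longrightarrow\ \lambda_j<\theta_j,\qquad\text{and}\qquad 5|b_j|\ge\theta_j-\lambda_j .
\]
For $x\ge\lambda$ we have $\PP(\lambda_j\le x)=\min\{1,p^{x/\lambda-2}\}$. Treating $x\ge\lambda+\lambda/\ell$ and $x<\lambda+\lambda/\ell$ separately gives
\[
\PP(\lambda_j\le x)\le e\,\PP(\lambda_j\le x-\lambda/\ell)+e/p\qquad\text{for all }x.
\]
Taking $x=\theta_j$ yields $\PP(b_j\ne0)\le e\,\PP(|b_j|\ge\lambda/(5\ell))+e/p$. Summing over $j$,
\[
\E|F|\le\frac{5e\ell L^2}{2\lambda^2}+e=\frac{5e}{72}K+e\le\frac K2 .
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Main Proof}
Fix $X$ in $\mathcal D$, the noise and the choices of the adversary. We may assume $\|\xi\|\le\sqrt n$, since otherwise $\mathcal N$ fails. Fix also one draw of the penalties and the coefficients outside $T$. Let $E\subseteq\R^T$ be the closed set of values of the coefficients on $T$ for which $\|\beta^*\|\le1$ and the solution of \eqref{eq:en} is $K$-sparse and vanishes on $T$. We show that $E$ is thin in most directions.

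Take two points of $E$, and let $\delta$ be their difference, viewed as a vector supported on $T$. Denote their clean responses, transformed responses and solutions by $y,u,b$ and $y',u',b'$. Then $y-y'=X\delta$. Define $z$ by
\[
u-u'=A\delta-B\delta-z .
\]
The map $\psi_L$ is nondecreasing and $1$-Lipschitz, and each $\psi_L\circ f_i$ is $1$-Lipschitz. Therefore $|z_i|\le|\ip{x_i}{\delta}|/\sqrt n$ for every $i$. Moreover, $z_i=0$ unless $i\in O$, $|y_i|>L$ or $|y_i'|>L$. By \eqref{eq:design}, both $\|y\|^2$ and $\|y'\|^2$ are at most $5n$. So $z$ has at most $n_o+10n/L^2\le an$ nonzero entries, and \eqref{eq:design} gives
\begin{equation}\label{eq:z}
\|z\|^2\le\frac{\kappa}{40}\|\delta\|^2 .
\end{equation}

Let $r=u-Ab$ and $r'=u'-Ab'$. Optimality says that $A^Tr\in\partial\,\mathrm{pen}(b)$ and $A^Tr'\in\partial\,\mathrm{pen}(b')$. Subgradients of a convex function are monotone, so $\ip{b-b'}{A^T(r-r')}\ge0$. For $j\in T$ both solutions vanish, so $|A_j^Tr|$ and $|A_j^Tr'|$ are at most $2\lambda$. With $v=\delta-(b-b')$, these two facts give
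\[
\ip{Av}{r-r'}\le\ip{\delta}{A^T(r-r')}\le4\lambda\|\delta\|_1 .
\]
Since $r-r'=Av-(B\delta+z)$, the left side is at least $\frac12\|Av\|^2-\frac12\|B\delta+z\|^2$. Hence
\[
\|Av\|^2\le8\lambda\|\delta\|_1+2\|B\delta\|^2+2\|z\|^2 .
\]
The vector $v$ is $3K$-sparse and $v_T=\delta$. Using \eqref{eq:AB} and \eqref{eq:z}, we obtain
\begin{equation}\label{eq:dead}
\frac{9\kappa}{10}\|\delta\|^2\le8\lambda\sqrt{|T|}\,\|\delta\|+2\|B\delta\|^2 .
\end{equation}

The matrix $B_T^TB_T$ may have large eigenvalues, but its trace is at most $\kappa|T|/20$. Its eigenvectors with eigenvalue at most $\kappa/4$ therefore span a subspace $V\subseteq\R^T$ of dimension $d\ge4|T|/5$. For $\delta\in V$, inequality \eqref{eq:dead} gives
\[
\|\delta\|\le R:=20\lambda\sqrt{|T|}/\kappa .
\]
So each slice of $E$ parallel to $V$ lies in a $d$-dimensional ball of radius $R$, whose volume is at most $(2\pi eR^2/d)^{d/2}$. By Fubini's theorem, the measure of $E$ under any Gaussian law with covariance $\rho^2I$ is at most
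\[
\Big(\frac{eR^2}{d\rho^2}\Big)^{d/2}\le\Big(\frac{C\lambda}{\rho}\Big)^d .
\]
The law of the perturbed coefficients multiplies this bound by at most $3^{|T|}$.

Now average over the penalties and the other coefficients. The algorithm uses penalties conditioned on $|F|\le K$. Given the data, this event has probability at least $1/2$ by Lemma~\ref{lem:sparse}, so the conditioning costs a factor of at most two. Thus
\[
\PP(\{T\subseteq H\}\cap\mathcal N)\le2\cdot3^{|T|}(C\lambda/\rho)^d .
\]
If $C\lambda/\rho\le1$, the theorem follows from $d\ge4|T|/5$, and from $d=1$ when $|T|=1$. Otherwise the claimed bound is trivial. \qed

\section{Proof of Theorem 2}
\subsection{Technical Lemmas}
Let $S_q$ contain each element of $S$ independently with probability $q\in(0,1)$. We use two published results.

\begin{lemma}[Tropp \cite{tropp}]\label{lem:tropp}
There is an absolute constant $C_1$ such that every symmetric matrix $N$ with zero diagonal, indexed by a set $S$ with $|S|\le p$, satisfies
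\[
\E\|N_{S_qS_q}\|\le C_1\Big(\ell\max_{i,j}|N_{ij}|+\sqrt{q\ell}\,\max_j\|N_j\|+q\|N\|\Big).
\]
\end{lemma}

\begin{lemma}[Park and Pham {\cite[Theorem 1.2]{pp}}]\label{lem:pp}
There is an absolute constant $L_0$ with the following property. Let $f(T)=\sup_{t\in\mathcal T}\sum_{j\in T}t_j$ for a collection $\mathcal T\subseteq[0,\infty)^S$, and suppose $0<\E f(S_q)<\infty$. Then there is a family $\mathcal G$ of subsets of $S$ with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$, such that every $T$ with $f(T)\ge L_0\E f(S_q)$ contains a member of $\mathcal G$.
\end{lemma}

The next lemma shows that the outliers cannot concentrate their leverage on the missed variables. It needs no independence among these variables.

\begin{lemma}\label{lem:dom}
There are absolute constants $c_2,C_2>0$ such that the following holds for large $p$ and $m\ge4\ell$. Let $B$ be a fixed matrix with $\|B_T\|^2\le\Lambda$ whenever $|T|\le m$. Let $H\subseteq S$ be random, with $\PP(T\subseteq H)\le(c_2/\ell^2)^{|T|}$ for all $T\subseteq S$. Then, with probability at least $1-e^{-m}$,
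\begin{equation}\label{eq:dom}
B_HB_H^T\preceq B_{S\setminus H}B_{S\setminus H}^T+C_2\Lambda I .
\end{equation}
\end{lemma}
\begin{proof}
Put $C_2=6L_0+2$ and $\theta=1/C_2$. For $j\in S$ let $v_j=(B_SB_S^T+C_2\Lambda I)^{-1/2}B_j$. The Gram matrix $M=(\ip{v_i}{v_j})_{i,j\in S}$ satisfies $0\preceq M\preceq I$, and we may assume $M\ne0$. Define
\[
f(T)=\|M_{TT}\|=\sup_{\|x\|=1}\sum_{j\in T}\ip{v_j}{x}^2 .
\]
The function $f$ is subadditive and at most one, and $f(T)\le\theta$ for $|T|\le m$. Inequality \eqref{eq:dom} is equivalent to $f(H)\le1/2$.

\emph{Independent subsets.} Let $\vartheta=\min\{1,\theta/(10C_1)\}/\ell$ and $q=\vartheta^2/e^2$. Join distinct $i,j\in S$ when $|M_{ij}|>\vartheta$. The columns of $M$ have norm at most one, so this graph has degree at most $\vartheta^{-2}$. Write $M=M'+N$, where $M'$ holds the diagonal and the entries on edges. The absolute row sums of $M'$ are at most $1+1/\vartheta$, so $\|N\|\le3/\vartheta$. The entries of $N$ are at most $\vartheta$ in absolute value, and its columns have norm at most one. Lemma~\ref{lem:tropp} gives
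\[
\E\|N_{S_qS_q}\|\le5C_1\ell\vartheta\le\theta/2 .
\]
In a graph of degree at most $\vartheta^{-2}$, a vertex lies in at most $(e\vartheta^{-2})^m$ connected sets of size $m+1$. So $S_q$ induces a component with more than $m$ vertices with probability at most $p(e\vartheta^{-2}q)^m=pe^{-m}\le p^{-3}$. When there is no such component, $M'_{S_qS_q}$ is block diagonal. Its blocks have the form $M_{TT}-N_{TT}$ with $T\subseteq S_q$ and $|T|\le m$, and hence $f(S_q)\le\theta+2\|N_{S_qS_q}\|$. It follows that
\[
\E f(S_q)\le2\theta+p^{-3}\le3\theta .
\]

\emph{The set $H$.} Choose $c_2$ so that $c_2/\ell^2=q/e$, and take $\mathcal G$ from Lemma~\ref{lem:pp}. Its members are nonempty, and every $T$ with $f(T)\ge3L_0\theta=1/2-\theta$ contains one of them.

Suppose $f(H)>1/2$. By subadditivity, $H$ still contains a member of $\mathcal G$ after any $m$ or fewer of its elements are removed. Removing members one at a time, we find disjoint $G_1,\dots,G_r\in\mathcal G$ inside $H$ with total size greater than $m$. A fixed sequence of this kind lies in $H$ with probability at most $e^{-m}\prod_iq^{|G_i|}$. Therefore
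\[
\PP(f(H)>1/2)\le e^{-m}\sum_{r\ge1}\Big(\sum_{G\in\mathcal G}q^{|G|}\Big)^r\le e^{-m}.\qedhere
\]
\end{proof}

\subsection{Main Proof}
\emph{The good event.} We work on $\mathcal D\cap\mathcal N$. If $K\ge C\ell^6/\rho^2$, then $h\le c_2/\ell^2$ in Theorem~\ref{thm:screen}. Condition on $X$, $\xi$ and the adversary, and apply Lemma~\ref{lem:dom} to the set that equals $H$ on $\mathcal N$ and is empty otherwise. This gives \eqref{eq:dom} outside an event of probability $e^{-m}\le p^{-4}$. If instead $K\ge k^2$, then $|H|\le m$ and \eqref{eq:dom} follows directly from \eqref{eq:AB}. The perturbation and the form of the outliers play no further role.

We also require
\begin{equation}\label{eq:noise}
\|X^T\psi_{L\sigma_t}(\xi)/n\|_\infty\le C\sigma\sqrt{\ell/n}\qquad\text{for all }t.
\end{equation}
This is trivial if $\sigma=0$. Otherwise, $\psi_{L\sigma_t}(\xi)=\xi$ whenever $\sigma_t\ge\sigma\sqrt n$, so there are at most $C\log n$ distinct vectors $\psi_{L\sigma_t}(\xi)$. Each has norm at most $\sigma\sqrt n$ and is independent of $X$. A sub-Gaussian union bound proves \eqref{eq:noise} outside an event of probability $p^{-3}$. The total probability excluded is at most $2p^{-3}+p^{-4}\le p^{-2}$. The rest of the proof is deterministic.

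\emph{Leverage on the whole support.} Consider iteration $t$, and let $w,z,J$ be the values for which the check passes. Let $W=\mathrm{diag}(\sqrt{w_i/w_i^0})$, with $0/0=0$. Weights never increase, so $\|W\|\le1$. Also $\out_w(vv^T)=\|WBv\|^2$, and Lemma~\ref{lem:trim} gives $\|WB_{F\cup J}\|^2\le\Lambda$. Multiply \eqref{eq:dom} by $W$ on both sides and use $S\setminus H\subseteq F$. This gives $\|WB_H\|^2\le(1+C_2)\Lambda$. For $T=J\cup S$ we conclude that
\begin{equation}\label{eq:lev}
\|WB_T\|^2\le(2+C_2)\Lambda .
\end{equation}

\emph{One step.} Let $\Delta=\beta^*-\beta^t$ and $\psi=\psi_{L\sigma_t}$. Assume $\|\Delta\|\le\sigma_t$, which holds for $t=0$. For a unit vector $v$ supported on $T$,
\begin{align}
\ip{v}{z-\beta^*}={}&-\ip v\Delta+\frac1n\sum_i\ip{x_i}{v}\,\psi(\ip{x_i}{\Delta}+\xi_i)\notag\\
&-\frac1n\sum_id_i(w)\ip{x_i}{v}\,\psi(\ip{x_i}{\Delta}+\xi_i)+\frac1n\sum_{i\in O}w_i\ip{\tilde x_i}{v}\,\psi(\tilde y_i-\ip{\tilde x_i}{\beta^t}).\label{eq:step}
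\end{align}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:trim}, \eqref{eq:design} and \eqref{eq:lev}, the second line has absolute value at most
\[
L\sigma_t\big(\sqrt{2\epsilon\zeta}+\sqrt{(2+C_2)\epsilon\Lambda}\big)\le C\sigma_t\sqrt{\epsilon\Lambda}.
\]
For the first line, write
\[
\psi(\ip{x_i}{\Delta}+\xi_i)=\psi(\xi_i)+(1-d_i')\ip{x_i}{\Delta},\qquad d_i'\in[0,1],
\]
where $d_i'=0$ unless $\xi_i$ or $\ip{x_i}{\Delta}+\xi_i$ is clipped. We have $\|\xi\|^2\le n\sigma_t^2$ and $\|X\Delta+\xi\|^2\le5n\sigma_t^2$, so $\sum_id_i'\le6n/L^2\le an$. The first line of \eqref{eq:step} equals
\[
v^T(\Sigma-I)\Delta+v^T\Big(\frac{X^TX}{n}-\Sigma\Big)\Delta-\frac1n\sum_id_i'\ip{x_i}{v}\ip{x_i}{\Delta}+\frac{v^TX^T\psi(\xi)}{n}.
\]
The vectors $v$ and $\Delta$ are supported on a common set of size at most $2k'+k\le3K$. By \eqref{eq:design}, the first three terms sum to at most $(1-\kappa+\kappa/20)\|\Delta\|$. By \eqref{eq:noise} and $|T|\le Ck$, the last term is at most $C\sigma\sqrt{k\ell/n}$. Taking the supremum over $v$,
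\[
\|z_T-\beta^*\|\le\Big(1-\frac{19\kappa}{20}\Big)\|\Delta\|+C\sigma_t\Big(\sqrt{k\ell/n}+\sqrt{\epsilon\Lambda}\Big).
\]
Since $J$ indexes the largest entries of $z$ and $|J\setminus S|\ge k'-k$,
\[
\|z_J-z_T\|=\|z_{S\setminus J}\|\le\sqrt{\frac{k}{k'-k}}\,\|z_{J\setminus S}\|\le\frac\kappa4\|z_T-\beta^*\| .
\]
The last two displays give
\begin{equation}\label{eq:rec}
\|\beta^{t+1}-\beta^*\|\le\Big(1-\frac\kappa2\Big)\|\beta^t-\beta^*\|+\omega\sigma_t,\qquad \omega=C\Big(\sqrt{k\ell/n}+\sqrt{\epsilon\Lambda}\Big).
\end{equation}

\emph{Induction.} By \eqref{eq:cond}, $\omega\le\kappa/4$. So \eqref{eq:rec} gives $\|\beta^{t+1}-\beta^*\|\le(1-\kappa/4)\sigma_t\le\sigma_{t+1}$, and \eqref{eq:rec} holds for all $t$. Since $\sigma_t\le\sigma+(1-\kappa/4)^t$, a second induction gives
\[
\|\beta^t-\beta^*\|\le(1-\kappa/4)^t+2\omega\sigma/\kappa ,
\]
which is \eqref{eq:main}. \qed

\section{Proof of Corollary 1}
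Take $K=\lceil Ck\eta^{-2}\ell^6\rceil$. Since $\rho^{-2}=k/\eta^2$, the conditions of Theorem~\ref{thm:main} hold when the constant in the sample size is large enough. For unknown covariance, use $\Lambda\le3$. For known covariance $\Lambda=6\zeta$, so
\[
\sqrt{\epsilon\Lambda}\le C\epsilon\sqrt{\log(1/\epsilon)}+C\sqrt\epsilon\,(K\ell/n)^{1/4}.
\]
Finally, $\sqrt\epsilon\,(K\ell/n)^{1/4}\le\epsilon+\sqrt{K\ell/n}$. \qed

\section{Proof of Corollary 2}
Let $O$ be the set of rows read, and let $X_{O,S}$ be the submatrix with rows $O$ and columns $S$. For fixed unit vectors $u,v$, the variable $u^TXv$ is sub-Gaussian with parameter one. Nets on all supports and a union bound give, with probability at least $1-p^{-3}$,
\[
\|X_{O,S}\|^2\le C(n_o+k)\ell\qquad\text{for all }|O|\le n_o,\ |S|\le k .
\]
We work on this event, which depends only on $X$.

Condition on everything the adversary has seen. Each query is determined by the earlier view and the adversary's own randomness, so adaptivity does not change the likelihood. The unread noise variables therefore remain i.i.d.\ $N(0,\sigma^2/2)$ and independent of $\beta^*$. The coefficients on $S$ have a Gaussian law $N(\bar\mu,\Omega)$ with
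\[
\Omega^{-1}=\rho^{-2}I+2\sigma^{-2}X_{O,S}^TX_{O,S}\preceq\rho_1^{-2}I,\qquad \rho_1^{-2}:=\rho^{-2}+C(n_o+k)\ell/\sigma^2 .
\]
An adversary of Definition~\ref{def:model} at level $\rho_1$ can reproduce this experiment. Given $X$, it ignores $\xi$ and simulates the view with private randomness. It uses the resulting outliers, with constant functions $f_i$, and draws its center on $S$ from $N(\bar\mu,\Omega-\rho_1^2I)$. After the perturbation, the data and $\beta^*$ have the same joint law as in the corollary.

The hypotheses give \eqref{eq:cond} and $K\ge C\ell^6/\rho_1^2$. The bound $\|\xi\|\le\sigma\sqrt n$ fails with probability at most $e^{-cn}\le p^{-3}$. Theorem~\ref{thm:main} now applies, with total failure probability at most $p^{-2}+2p^{-3}\le2p^{-2}$. \qed

\section{Proof of Theorem 3}
Constants in this section may depend on $\epsilon$. We describe the data after multiplying all responses by two, and we write $\theta=2\beta^*$ and $\bar\theta=2\bar\beta$.

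\emph{The two laws.} Under $\PP_0$, the set $S$ is empty, there are no outliers, and all observed entries are independent standard normal variables.

Under $\PP_1$, the set $S$ is uniform among sets of size $k$. On $S$ we take $\bar\theta_j=1/(4\sqrt k)$ and $\theta_j=\bar\theta_j+2\rho g_j$, with $g_j$ uniform on $[-1,1]$. Then $1/8\le\|\theta\|\le3/8$. The noise is Gaussian with variance $1-\E\|\theta\|^2$. Put $\epsilon'=\epsilon/2$ and $b=(1-\epsilon')/\epsilon'$. Each row is replaced, independently with probability $\epsilon'$, by $(x'-by'\bar\theta,\,y')$, where $(x',y')$ is a fresh standard Gaussian vector. These outliers do not depend on $g$. With probability $1-o(1)$ there are at most $\epsilon n$ of them, and $\mathcal N$ holds in the original scale under both laws.

\emph{Reduction to few columns.} We may assume $\E_0f=0$. The Hoeffding decomposition in the columns, with $\tilde y$ held fixed, gives $f=\sum_{|T|\le D}f_T$. Here $f_T$ depends only on $\tilde y$ and the columns in $T$, and it integrates to zero in each of these columns. Under $\PP_0$ the $f_T$ are centered and orthogonal.

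Under $\PP_1$, given $S$, each column outside $S$ is standard Gaussian and independent of the rest of the data. Hence $f_T$ has conditional mean zero unless $T\subseteq S$, and this event has probability at most $(k/p)^{|T|}$. Consider the law of $\tilde y$ and the columns in $T$, given $T\subseteq S$. Let $\chi_T^2$ be its chi-square divergence from the null law. Two applications of the Cauchy--Schwarz inequality give
\[
(\E_1f)^2\le\mathrm{Var}_0f\sum_{|T|\le D}\Big(\frac kp\Big)^{2|T|}\chi_T^2\le\mathrm{Var}_0f\cdot\Big(1+\frac{k^2}{p^2}\Big)^p\max_{|T|\le D}\chi_T^2 .
\]
The middle factor is at most $e$, because $p\ge k^2$. It remains to show that $\chi_T^2\to0$ uniformly.

\emph{The divergence.} Given $S\supseteq T$ and $g$, the restricted rows are i.i.d.\ with law $(1-\epsilon')N(0,I+M_0)+\epsilon'N(0,I+M_1)$, where
\[
M_0=\begin{pmatrix}0&\theta_T\\ \theta_T^T&s\end{pmatrix},\qquad
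M_1=\begin{pmatrix}b^2\bar\theta_T\bar\theta_T^T&-b\bar\theta_T\\ -b\bar\theta_T^T&0\end{pmatrix},\qquad s=\|\theta\|^2-\E\|\theta\|^2 .
\]
Here $\theta_T$ and $\bar\theta_T$ are read as vectors in $\R^T$. We have $|s|\le1/8$ and $D/k\to0$. So eventually both matrices have squared Frobenius norm at most $s^2+CD/k\le1/4$. In the average $\bar M=(1-\epsilon')M_0+\epsilon'M_1$, the off-diagonal block is $(1-\epsilon')(\theta_T-\bar\theta_T)$. Hence
\[
\|\bar M\|_F^2\le s^2+C\delta,\qquad \delta:=D\rho^2+D^2/k^2 .
\]

Let $M,M'$ be symmetric with Frobenius norms at most $1/2$. Under $N(0,I)$, the inner product of the likelihood ratios of $N(0,I+M)$ and $N(0,I+M')$ is
\[
\det(I-MM')^{-1/2}=1+\tfrac12\ip{M}{M'}+O(\|M\|_F^2\|M'\|_F^2).
\]
The expansion follows from the series for $\log\det$ and the bound $|\tr((MM')^r)|\le(\|M\|_F\|M'\|_F)^r$. Take an independent copy $g'$ of $g$, and average over the mixture components. The inner product of the two one-row likelihood ratios is at most
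\[
1+\tfrac12\ip{\bar M}{\bar M'}+C(s^2+D/k)(s'^2+D/k)\le1+C(s^2+s'^2+\delta).
\]
Therefore
\[
1+\chi_T^2\le e^{Cn\delta}\big(\E e^{Cns^2}\big)^2 .
\]
The variable $s$ is a sum of $k$ independent centered terms, each with a range of length $2\rho/\sqrt k$. By Hoeffding's lemma it is sub-Gaussian with parameter $\rho$. The hypothesis says that $n\delta\to0$, and in particular $n\rho^2\to0$. Thus $\E e^{Cns^2}\le(1-2Cn\rho^2)^{-1/2}\to1$, and $\chi_T^2\to0$ uniformly in $T$. \qed

\end{document}
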